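# The Optimal Size of Bounded Queue Length Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter serves a queue over one of $N$ channels in each time slot and must learn the channels' success probabilities. Stahlbuhk, Shrader and Modiano proved that queue length regret can be kept bounded when the best channel is faster than the arrivals. We determine how large the bound must be. Let $\varepsilon$ be the margin of the best channel over the arrival rate, and $\Delta$ its margin over the second-best channel. For $\Delta\le\varepsilon$, the minimax total regret is $\Theta(N/(\Delta\varepsilon^2)+N^2/\varepsilon^3)$, with no logarithmic factors. One policy that knows only $N$ attains this rate, as well as the minimax rate at every horizon $T\ge16N$. For $\Delta>\varepsilon$, its total regret is optimal up to a power of $\log(\Delta/\varepsilon)$. We also show that, when packets arrive in i.i.d. batches of size $A$, bounded regret is achievable if and only if $E[A\log^2(1+A)]<\infty$.

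## I. Introduction

Suppose that a radio holds a queue of packets and can use one of $N$ channels in each slot. It learns about a channel only by trying it. Trying a poor channel delays the waiting packets, so the price of an observation depends on when it is made. Queue length regret, $R^\pi(T)$, measures the total price. It is the expected backlog accumulated over $T$ slots in excess of that of a controller who knows the best channel.

Stahlbuhk, Shrader and Modiano [1, Theorem 4] showed that $R^\pi(T)=O(1)$ is achievable for Bernoulli arrivals whenever some channel, or server, can stabilize the queue. Their policy identifies the best server from observations made while the queue is empty. They did not optimize the constant, and they left provable finite-time optimality open.

The best explicit bound we know of is due to Lee and Kim [2]. In terms of the slack $\varepsilon$, the gap $\Delta$, and the probability $p_0$ of no arrival, it is

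$$
O\left(\frac{N^4}{\varepsilon^2\Delta^6p_0^3}+\frac{N^4\log^2N}{\varepsilon^4\Delta^2p_0}+\frac1{\varepsilon^8}+\frac{N^2\log^2N}{\varepsilon^6}\right).
$$

Their result allows $[0,1]$-valued arrivals and services, and their policy also has an adversarial guarantee. In the Bernoulli case their dynamics agree with those of [1] up to a one-slot shift.

In this work, we sharpen the conclusion of the theorem of [1] and also weaken its hypothesis. First, we give a policy whose total regret is at most an absolute constant times

$$
\frac{N}{\Delta\varepsilon^2}+\frac{N^2}{\varepsilon^3}\quad\text{if }\Delta\le\varepsilon,
\qquad\qquad
\frac{N^2\,(1+\log(\Delta/\varepsilon))^6}{\Delta^2\varepsilon}\quad\text{if }\Delta>\varepsilon .
$$

Compared with [2], the growth for small gaps falls from $\Delta^{-6}$ to $\Delta^{-1}$. The growth in heavy traffic falls from $\varepsilon^{-8}$ to $\varepsilon^{-1}\log^6(1/\varepsilon)$. Our lower bounds match the first expression up to a constant and the second up to its logarithmic factor. Second, we replace Bernoulli arrivals by arbitrary i.i.d. batches and find the exact condition under which regret can remain bounded.

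Our first policy is motivated by the scarcity of empty slots under heavy load. It also explores when the queue is merely short, and it lowers the admissible backlog as evidence against a server accumulates. We show that these inexpensive observations usually arrive early enough to make expensive ones unnecessary.

Other measures of learning in this system have been studied. Krishnasamy et al. [3] analyze the excess backlog in a single slot. Freund, Lykouris and Weng [4] show that the largest time-averaged excess backlog is of order $N/\varepsilon$, up to logarithms. Their lower-bound instance, built on that of [9], underlies our $N^2/\varepsilon^3$ term. We also borrow their separate treatment of servers whose gap is small relative to the slack.

Our index extends anytime MOSS [6], [7], and we use its standard peeling analysis [10, Ch. 9]. Exploring more at low load was proposed by Wu, Guo and Liu [8] for bandits with an exogenous load. Here the load is the backlog, which depends on the policy's own errors and observations. Our regret formula uses the policy-switching argument of Bae, Kang and Lee [5], a one-step form of which appears in [1].

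Section II states the model and the regret formula. Sections III and IV give the lower and upper bounds. Section V treats batch arrivals, and Section VI concludes. The lemmas are proved in the appendices.

## II. Problem Setup

### A. Problem Description

There are $N\ge2$ servers. In slot $t=0,1,\dots$, a policy chooses a server $u(t)$ from the past arrivals, decisions and observed services, possibly at random. It then observes an offered service $D(t)$, which is Bernoulli with unknown mean $\mu_{u(t)}$. This observation is available even if the queue is empty. The arrivals $A(t)$ are i.i.d. nonnegative integers with mean $\lambda>0$, independent of the servers. The backlog satisfies

$$
Q(0)=0,\qquad Q(t+1)=(Q(t)-D(t))^++A(t).
$$

As in [1], the best server $i^*$ is unique. Its rate $\mu^*$ exceeds $\lambda$. Define

$$
\Delta_i=\mu^*-\mu_i,\qquad \Delta=\min_{i\ne i^*}\Delta_i,\qquad \varepsilon=\mu^*-\lambda .
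$$

Let $Q^*$ be the backlog when $i^*$ is always scheduled. The regret is

$$
R^\pi(T)=\sum_{t<T}E[Q^\pi(t)-Q^*(t)],\qquad T\le\infty .
$$

We write $T_i(t)$ for the number of slots before $t$ in which $i$ is scheduled, and $\|X\|_p=(E|X|^p)^{1/p}$. The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

### B. Regret as a Weighted Sum

Define

$$
G(t)=\sum_{s<t}\Delta_{u(s)},\qquad W(T)=E\sum_{t<T}\Delta_{u(t)}Q(t).
$$

We call $\Delta_{u(t)}Q(t)$ the *cost* of slot $t$.

Consider a random walk whose steps are distributed as one slot's arrivals minus an independent Bernoulli$(\mu^*)$ variable. Let $\tau_q$ be the time it takes to reach $0$ from $q$, and let $g(q,h)=E\min\{\tau_q,h\}$. A service lost at backlog $q$ leaves one extra packet in the system for $\tau_q$ slots. This gives the following formula, proved in Appendix A.

**Lemma 1.** *For every policy and finite $T$,*

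$$
R^\pi(T)=\sum_{t<T}E\big[\Delta_{u(t)}\,g(Q(t),T-1-t)\big].
$$

*Consequently, $R^\pi(T)\le\min\{W(T)/\varepsilon,\ T\,E[G(T)]\}$ and $R^\pi(\infty)=W(\infty)/\varepsilon$.*

Sections III and IV use the arrival model of [1].

**Assumption 1.** The arrivals are Bernoulli.

## III. Regret of Arbitrary Policies

Let $\mathcal P(\Delta,\varepsilon)$ be the set of problems satisfying Assumption 1 with gap at least $\Delta$ and slack at least $\varepsilon$. Define

$$
\Psi(T)=\min\left\{\sqrt N\,T^{3/2},\ \ \frac{N^2}{\varepsilon^3}+\frac{1}{\varepsilon^2}\min\Big\{\sqrt{NT},\frac N\Delta\Big\}\right\}.
$$

The following bounds apply even to policies that know $\Delta$, $\varepsilon$ and $T$.

**Theorem 1.** *Let $\Delta,\varepsilon\in(0,1/8]$, and let $\pi$ be any policy.*

*(a) If $\Delta\le\varepsilon$ and $16N\le T\le\infty$, some problem in $\mathcal P(\Delta,\varepsilon)$ has $R^\pi(T)\gtrsim\Psi(T)$.*

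*(b) If $\Delta>\varepsilon$, some problem in $\mathcal P(\Delta,\varepsilon)$ has $R^\pi(\infty)\gtrsim N^2/(\Delta^2\varepsilon)$.*

The proof hides one good server among others that are worse by $\gamma$. Finding it takes about $N/\gamma^2$ slots. During this time the backlog reaches order $1/\varepsilon$ if $\gamma\le\varepsilon$, and order $N/\gamma$ if $\gamma\ge2\varepsilon$. Appendix B proves the resulting bounds.

**Lemma 2.** *Let $0<\varepsilon\le1/8$, $0<\gamma\le1/4$ and $N/\gamma^2\le T\le\infty$. For every policy there is a problem with slack $\varepsilon$ and gap $\gamma$ such that:*

*(a) if $\gamma\le\varepsilon$, then $R^\pi(T)\gtrsim N/(\gamma\varepsilon^2)$;*

*(b) if $\gamma\ge2\varepsilon$, then $R^\pi(T)\gtrsim N^2/\gamma^3$ and $R^\pi(\infty)\gtrsim N^2/(\gamma^2\varepsilon)$.*

*Proof of Theorem 1.* For (a), Lemma 2(b) with $\gamma=\max\{2\varepsilon,\sqrt{N/T}\}$ gives a lower bound of order $\min\{N^2/\varepsilon^3,\sqrt N T^{3/2}\}$. If $T<N/\varepsilon^2$, this minimum is at least $\Psi(T)/2$. Otherwise, Lemma 2(a) with $\gamma=\max\{\Delta,\sqrt{N/T}\}$ gives the remaining term of $\Psi(T)$, and we take the worse of the two problems. For (b), use Lemma 2(b) with $\gamma=2\Delta$. ∎

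## IV. Regret of a Queue-Length-Based Index Policy

We now state the main result. For $\Delta>\varepsilon$, write $\Lambda=1+\log(\Delta/\varepsilon)$.

**Theorem 2.** *Under Assumption 1, there is a policy $\pi_1$, depending only on $N$, such that for every problem and every $T\le\infty$,*

$$
R^{\pi_1}(T)\lesssim\Psi(T).
$$

*If $\Delta>\varepsilon$, then also $R^{\pi_1}(\infty)\lesssim N^2\Lambda^6/(\Delta^2\varepsilon)$.*

Up to absolute constants, these bounds do not increase with the gap or the slack. They therefore hold uniformly on $\mathcal P(\Delta,\varepsilon)$ and can be compared directly with Theorem 1.

### A. The Policy

Let $\widehat\mu_{i,n}$ be the mean of the first $n$ observations of server $i$. With $1/0=\infty$, define

$$
\widehat\varepsilon(t)=\frac1t\Big(\sum_{s<t}(D(s)-A(s))\Big)^+,\qquad
b(t,n)=\sqrt{\frac{16}{n}\log^+\frac{t}{Nn}},
$$

$$
\beta(t,n)=\frac1{\sqrt n}\,\min\left\{\frac t{Nn},\ \frac{\sqrt n}{Q(t)},\ \frac1{\widehat\varepsilon(t)Q(t)}\right\}^{1/4}. \tag{1}
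$$

> **Policy $\pi_1$.** Schedule each server once in slots $0,\dots,N-1$. In slot $t\ge N$, schedule the server with the largest index
> $$I_i(t)=\widehat\mu_{i,T_i(t)}+b(t,T_i(t))+\beta(t,T_i(t)),$$
> breaking ties by a fixed rule.

The term $b$ is the anytime MOSS bonus, and $\beta$ adds exploration at short queues. The first entry of the minimum in (1) limits the total service lost to this exploration. The other two limit the backlog at which it takes place.

### B. Classifying Suboptimal Decisions

For the analysis, generate an i.i.d. sequence of services for each server in advance, and reveal its $n$th entry when the server is scheduled for the $n$th time. This preserves the law of the system and defines $\widehat\mu_{i,n}$ for all $n$. Underestimation and overestimation are measured by

$$
Z_i(t)=\sup_{n\ge1}\big(\mu_i-\widehat\mu_{i,n}-b(t,n)\big)^+,\qquad
H_i(\eta)=\sup\{n:\widehat\mu_{i,n}>\mu_i+\eta\},
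$$

where $\sup\emptyset=0$. Note that $Z_i(t)$ is nonincreasing in $t$. Write $Z=Z_{i^*}$ and $\rho(t,\eta)=\min\{1,N/(t\eta^2)\}$. For $i\ne i^*$, put

$$
H_i=H_i(\Delta_i/4),\qquad \delta_i=\max\{\Delta_i,\varepsilon\},\qquad
\ell_i(t)=1+\log^+\frac{t\Delta_i^2}{N},\qquad m_i(t)=\frac{256\,\ell_i(t)}{\Delta_i^2}.
$$

Direct substitution shows that

$$
b(t,n)<\Delta_i/4\quad\text{whenever } n>m_i(t). \tag{2}
$$

The concentration bounds we need are proved in Appendix C.

**Lemma 3.** *For $t\ge1$ and $z,\eta>0$:*

*(a) $P(Z_i(t)\ge z)\lesssim\rho(t,z)^{16}$. Hence $\|Z_i(t)\|_{12}\lesssim\sqrt{N/t}$ and*

$$
\|Z_i(t)\mathbf 1\{Z_i(t)\ge z\}\|_2\lesssim\sqrt{N/t}\,\rho(t,z)^7 .
$$

*(b) $P(H_i(\eta)\ge n)\le e^{-2n\eta^2}$. Hence $\|H_i(\eta)\|_{12}\lesssim\eta^{-2}$ and, for $i\neq i^*$,*

$$
\|H_i\mathbf 1\{H_i>m_i(t)\}\|_2\lesssim\Delta_i^{-2}\rho(t,\Delta_i)^8 .
$$

Consider a slot $s\ge N$ with $u(s)=i\ne i^*$ and $n=T_i(s)$. Assign it the first of the following types that applies.

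1. $Z(s)\ge\Delta_i/4$.
2. $n\le m_i(s)$.
3. $n\le H_i$.
4. None of the above.

Regardless of its type, call the slot *cheap* if

$$
n\ge\Delta_i^{-2}\quad\text{and}\quad Q(s)\le\frac{512}{\delta_i}(n\Delta_i^2)^{-3/2}. \tag{3}
$$

Each pair $(i,n)$ occurs in at most one slot, so cheap slots have a summable cost.

To describe the queue's fluctuations, let $\xi(s)=A(s)-D(s)-\lambda+\mu_{u(s)}$. Then

$$
A(s)-D(s)=\xi(s)+\Delta_{u(s)}-\varepsilon, \tag{4}
$$

and $M(t)=\sum_{s<t}\xi(s)$ is a martingale with bounded increments. Write $\overline M(t)=\max_{s\le t}|M(s)|$, $\overline Q(t)=\max_{s\le t}Q(s)$ and $\delta=\max\{\Delta,\varepsilon\}$. The next lemma is proved in Appendix D.

**Lemma 4.** *Under $\pi_1$:*

*(a) A type 4 slot $s$ is cheap if $\Delta_{u(s)}\ge\varepsilon$ or $\widehat\varepsilon(s)\ge\varepsilon/2$.*

*(b) The total cost of cheap slots before $T$ is $\lesssim\min\{N/(\Delta\delta),\sqrt{NT}/\varepsilon\}$.*

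*(c) For $t\ge1$, $\ \|G(t)\|_{12}+\|\overline M(t)\|_{12}+\|\overline Q(t)\|_{12}\lesssim\sqrt{Nt}$.*

### C. Exploring While the Queue Is Short

Type 2 slots are the main difficulty, because $m_i(t)$ grows without bound. We control them through two opposing facts. While a server is undersampled, the policy allows only a few slots with a short queue. On the other hand, the queue's drift produces many such slots.

For $i\ne i^*$, define

$$
k_i(t)=\frac{2^{-29}}{\ell_i(t)^2\delta_i},\qquad
L_i(t)=\#\{s<t:\ Q(s)\le k_i(t),\ T_i(s)\le m_i(t)\}.
$$

Lemma 5 states the first fact, and Lemma 6 combines it with the second. They are proved in Appendices E and F.

**Lemma 5.** *For $t\ge N$, $\ \|L_i(t)\|_{12}\lesssim N\ell_i(t)^3/\Delta_i^2$.*

**Lemma 6.** *Let $t\ge N$ and $i\ne i^*$.*

*(a) If $4$ divides $t$, then $P\big(T_i(t/4)\le m_i(t)\big)\lesssim\rho(t,\min\{\Delta_i,\varepsilon\})^6$.*

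*(b) If $\tau\le t$ is a stopping time and $T_i(s)\le m_i(t)$ for all $s<\tau$, then*

$$
E[Q(\tau)]\lesssim\frac{N\ell_i(t)^5\delta_i}{\Delta_i^2}+E\sum_{s<t}\Delta_{u(s)}\min\Big\{1,\frac{Q(s)}{k_i(t)}\Big\}.
$$

We divide time at $t_0=2\lceil N\delta^2/\varepsilon^4\rceil$. Lemma 6(a) controls the cost after $t_0$, and Lemma 6(b) controls the cost before it. The details are in Appendices G and H.

**Lemma 7.** *Suppose that $4$ divides $t$ and $t\ge4N/\varepsilon^2$. The expected cost of the slots in $[t/2,t)$ that are not cheap is*

$$
\lesssim Nt\,\rho(t,\varepsilon)^2+\mathbf 1\{\Delta<\varepsilon\}\frac{\sqrt{Nt}}{\varepsilon}\,\rho(t,\Delta)^2 .
$$

**Lemma 8.** *If $\Delta\le\varepsilon$, then $W(t_0)\lesssim N^2/\varepsilon^2$. If $\Delta>\varepsilon$, then $W(t_0)\lesssim N^2\Lambda^6/\Delta^2$.*

*Proof of Theorem 2.* Sum Lemma 7 over $t=2t_0,4t_0,\dots$ with $t<2T$. Both sums are geometric:

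$$
\sum_t Nt\,\rho(t,\varepsilon)^2\lesssim\frac{N^3}{\varepsilon^4t_0}\lesssim\frac{N^2}{\delta^2},
\qquad
\sum_t\sqrt{Nt}\,\rho(t,\Delta)^2\lesssim\min\Big\{\sqrt{NT},\frac N\Delta\Big\}.
$$

Adding Lemmas 4(b) and 8 gives

$$
W(T)\lesssim
\begin{cases}
N^2/\varepsilon^2+\varepsilon^{-1}\min\{\sqrt{NT},N/\Delta\},&\Delta\le\varepsilon,\\[2pt]
N^2\Lambda^6/\Delta^2,&\Delta>\varepsilon.
\end{cases}
$$

In the second case we also have $\Lambda^6/\Delta^2\lesssim\varepsilon^{-2}$. By Lemma 4(c), $T\,E[G(T)]\lesssim\sqrt N T^{3/2}$. Lemma 1 now gives both claims. ∎

## V. Systems with Batch Arrivals

We now drop Assumption 1 and write $A$ for a generic batch size. Constants in this section may depend on the problem. We use a simpler policy, whose rule for empty slots comes from the UCB-LE heuristic of [1].

> **Policy $\pi_2$.** Schedule each server once. Afterwards, schedule a least-sampled server if $Q(t)=0$. Otherwise, schedule a server maximizing $\widehat\mu_{i,T_i(t)}+b(t,T_i(t))$.

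**Theorem 3.** *Fix an arrival distribution with mean $\lambda\in(0,1)$.*

*(a) If $E[A\log^2(1+A)]<\infty$, then $R^{\pi_2}(\infty)<\infty$ for every $\vec\mu$ with $\mu^*>\lambda$.*

*(b) If $E[A\log^2(1+A)]=\infty$, then every policy, even one that knows the arrival distribution, has $R^\pi(\infty)=\infty$ for some $\vec\mu$ with $\mu^*>\lambda$.*

In particular, regret can be bounded when the arrivals have infinite variance, but a finite mean is not enough. For example, a tail $P(A>x)$ of order $1/(x\log^px)$ has finite mean when $p>1$, and permits bounded regret exactly when $p>3$.

The two logarithms have different origins. A batch of size $x$ calls for about $\log x$ observations, each of cost about $x$. This expense cannot be avoided if the batch arrives in any of the first $\log x$ slots, up to constants.

For part (a), fix $i\ne i^*$, and let $s_n$ be the slot in which $\pi_2$ schedules $i$ with $T_i(s_n)=n$. Let $\sigma=\sup\{s\ge1:Z(s)\ge\Delta/4\}$ and

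$$
\Gamma=1+\sigma+\sum_{j\ne i^*}H_j+\Big\lceil\sup_n n\big(\mu^*-\varepsilon/4-\widehat\mu_{i^*,n}\big)^+\Big\rceil .
$$

This variable depends only on the pre-generated services, so it is independent of the arrivals. Lemma 3 and Hoeffding's inequality give $E[\Gamma^2]<\infty$. The following lemma is proved in Appendix I.

**Lemma 9.** *Suppose $E[A\log^2(1+A)]<\infty$. There are an integer $C$ and i.i.d. variables $B_1,B_2,\dots$, determined by the arrivals, such that $E[B_1\log^2(1+B_1)]<\infty$ and*

$$
\max\{s_n,Q(s_n)\}\le B_1+\dots+B_{C(n+\Gamma)}\qquad(n\ge1).
$$

*Proof of Theorem 3(a).* The first $N$ slots have finite expected cost. By Lemma 1, it suffices to prove $\sum_{n\ge1}E[Q(s_n)]<\infty$. By Lemma 9 and independence, the terms with $n\le\Gamma$ contribute at most $2C\,E[\Gamma^2]E[B_1]$.

Suppose $n>\Gamma$ and $Q(s_n)>0$. Then $n>H_i$ and $s_n\ge n>\sigma$. Comparing the indices of $i$ and $i^*$ and using (2) gives $n\le m_i(s_n)$. For all $n$ beyond a deterministic constant, this implies $s_n\ge e^{cn}$, where $c>0$ is fixed. The finitely many smaller $n$ contribute a finite amount by Lemma 9.

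Let $S_n=B_1+\dots+B_{2Cn}$. In the remaining case, Lemma 9 gives

$$
Q(s_n)\le S_n\mathbf 1\{S_n\ge e^{cn}\}\le2\sum_{r\le2Cn}B_r\mathbf 1\Big\{B_r\ge\frac{e^{cn}}{4Cn}\Big\},
$$

because the omitted summands total at most $e^{cn}/2$. Finally,

$$
\sum_n n\,\mathbf 1\{B_1\ge e^{cn}/(4Cn)\}=O(\log^2(2+B_1)),
$$

so the expectations have a finite sum. ∎

*Proof of Theorem 3(b).* Take any $\vec\mu$ with $\lambda<\mu^*<1$ and any $j\ne i^*$. Obtain $\vec\mu'$ by raising $\mu_j$ to $(1+\mu^*)/2$. Primes refer to this second problem.

At most $t$ packets depart before slot $t$, so

$$
Q(t)\ge\frac12\sum_{s<t}A(s)\mathbf 1\{A(s)\ge2t\}.
$$

With $h=\lfloor x/2\rfloor+1$, both problems therefore satisfy

$$
W(\infty)\ge\frac12\sum_x xP(A=x)\sum_{s\ge0}E\Big[\sum_{s<t<h}\Delta_{u(t)}\ \Big|\ A(s)=x\Big]. \tag{5}
$$

Condition on $A(s)=x$, and put $a=E[T_j(h)]$ and $a'=E'[h-T_j(h)]$. By the chain rule, the relative entropy between the two conditional laws of the first $h$ slots is $da$. Here $d<\infty$ is the relative entropy between the two Bernoulli laws of server $j$.

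The Bretagnolle–Huber inequality [10, Theorem 14.2] states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $F$. Taking $F=\{T_j(h)\ge h/2\}$ and using Markov's inequality, we get

$$
a+a'\ge\frac h4e^{-da}.
$$

Thus $a+a'\ge c\log x$ for all large $x$, uniformly in $s$.

Each slot counted by $a$ or $a'$ has a gap bounded below by a positive constant in the corresponding problem. The two inner expectations in (5) therefore sum to at least $c'(c\log x-2(s+1))^+$. Summing over $s$ gives at least $c''\log^2x$ for large $x$. Hence $W(\infty)+W'(\infty)=\infty$, and Lemma 1 completes the proof. ∎

## VI. Conclusion

For Bernoulli systems with $\Delta\le\varepsilon\le1/8$, Theorems 1 and 2 determine the minimax queue length regret up to an absolute constant at every horizon $T\ge16N$. One policy attains all of these rates. For $\Delta>\varepsilon$, our bounds on total regret differ by the factor $\Lambda^6$, whose exponent we do not claim to be sharp. Theorem 3 identifies the arrival distributions for which bounded regret is possible. The numerical constants were chosen to simplify the proofs, and we have not tuned them for practical use.

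## Appendix A: Proof of Lemma 1

Let $\zeta(t)$ be i.i.d. uniform variables on $[0,1]$, and let server $i$ offer service in slot $t$ when $\zeta(t)\le\mu_i$. Only one server is observed per slot, so this coupling preserves the law of the system under every policy.

Let $\pi^t$ follow $\pi$ before slot $t$ and schedule $i^*$ from then on. Then $R^\pi(T)$ is the sum over $t<T$ of the expected difference in accumulated backlog between $\pi^{t+1}$ and $\pi^t$.

These two queues separate exactly when $Q(t)=q\ge1$ and $\mu_{u(t)}<\zeta(t)\le\mu^*$. Given the past and $u(t)$, the latter event has probability $\Delta_{u(t)}$. The queues then differ by one packet until a service empties the longer one. Up to that time, the content of the longer queue just after service in slot $t+k$ is

$$
q+\sum_{r=1}^k\big(A(t+r-1)-\mathbf 1\{\zeta(t+r)\le\mu^*\}\big).
$$

The steps of this walk are independent of the past and of $\zeta(t)$. The difference is thus present in slots $t+1,\dots,t+\tau_q$, which proves the formula.

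The walk has drift $-\varepsilon$ and integer steps of at least $-1$, so Wald's identity gives $E[\tau_q]=q/\varepsilon$. The remaining claims follow from $g(q,h)\le\min\{q/\varepsilon,h\}$ and monotone convergence. ∎

## Appendix B: Proof of Lemma 2

Set $\lambda=1/2$, $\nu=1/2+\varepsilon-\gamma$ and $h=\lfloor N/(2\gamma^2)\rfloor\ge16$. Under $P_j$, server $j$ has rate $\nu+\gamma$ and all others have rate $\nu$. Under $P_0$, all servers have rate $\nu$.

*The backlog under $P_0$.* Whatever the policy, the variables $A(r)-D(r)$ are i.i.d., with mean $\gamma-\varepsilon$ and variance in $[1/4,1/2]$. For $1\le v\le s$, the backlog $Q(s)$ is at least the sum of the last $v$ of them.

The centered sum $S$ has $E[S^2]\ge v/4$ and $E[S^4]\lesssim v^2$. Hölder's inequality gives $E[S^+]=E|S|/2\gtrsim\sqrt v$. The Paley–Zygmund inequality then gives $P_0(S\ge c_1\sqrt v)\ge c_1$ for an absolute $c_1\in(0,1/2]$. We choose an integer $q$ as follows.

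- If $\gamma\ge2\varepsilon$, take $v=s$ and $q=\lceil\gamma h/4\rceil\gtrsim N/\gamma$.
- If $\gamma\le\varepsilon$, take $v=\lfloor c_1^2/(4\varepsilon^2)\rfloor\le h/2$. When $v\ge1$, take $q=\lceil c_1\sqrt v/2\rceil$. When $v=0$, take $q=1$ and use $Q(s)\ge A(s-1)$. In both cases $q\gtrsim1/\varepsilon$.

With these choices, $P_0(Q(s)\ge q)\ge c_1$ for $h/2\le s<h$.

*Change of measure.* Draw $j\in[N]$ and an integer $s\in[h/2,h)$ independently and uniformly. Let $F=\{Q(s)\ge q,\ u(s)\ne j\}$. Write $p$ and $p'$ for the probability of $F$ when the trajectory is drawn from $P_0$ and $P_j$, respectively. Then $p\ge c_1/2$.

Let $\mathrm{kl}$ denote Bernoulli relative entropy. The chain rule and data processing give

$$
p\log\frac1{p'}-\log2\le\mathrm{kl}(p,p')\le\frac1N\sum_jE_0[T_j(h)]\,\mathrm{kl}(\nu,\nu+\gamma)\le\frac{5\gamma^2h}{N}\le\frac52 .
$$

Hence $p'\gtrsim1$. Since $T-1-s\ge h$ and $g$ is monotone, Lemma 1 shows that for some $j$,

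$$
R^\pi(T)\gtrsim\frac N\gamma\,g(q,h),\qquad R^\pi(\infty)\gtrsim\frac N\gamma\cdot\frac q\varepsilon .
$$

*The hitting time.* Let $n=\min\{q/(2\varepsilon),q^2/4\}$. If $\tau_q\le n$, the centered walk deviates by at least $q/2$ within $n$ steps. Kolmogorov's inequality bounds the probability of this by $2n/q^2\le1/2$. Therefore $g(q,h)\gtrsim\min\{h,q/\varepsilon,q^2\}$. This is $\gtrsim\varepsilon^{-2}$ in case (a) and $\gtrsim N/\gamma^2$ in case (b). ∎

## Appendix C: Proof of Lemma 3

(a) Suppose $\mu_i-\widehat\mu_{i,n}-b(t,n)>z$ for some $2^r\le n<2^{r+1}$. Then

$$
n(\mu_i-\widehat\mu_{i,n})>2^rz+\sqrt{16\cdot2^r\log^+\frac{t}{2^{r+1}N}} .
$$

By Hoeffding's maximal inequality, this has probability at most $(2^{r+1}N/t)^{16}e^{-2^rz^2}$. Since $\sum_{r\ge0}(2^rz^2)^{16}e^{-2^rz^2}\lesssim1$, summing over $r$ gives the tail bound. Integrating the tail gives the moment bounds.

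(b) By Hoeffding's lemma, $\exp\big(4\eta v(\widehat\mu_{i,v}-\mu_i)-2\eta^2v\big)$ is a supermartingale in $v$ starting at $1$. If $H_i(\eta)\ge n>0$, it reaches $e^{2n\eta^2}$. The maximal inequality gives the tail bound, and hence the moment bound.

In particular, $P(H_i>m_i(t))\le e^{-32\ell_i(t)}\le\rho(t,\Delta_i)^{32}$. The last claim follows from $\|H_i\mathbf 1_F\|_2\le\|H_i\|_4P(F)^{1/4}$. ∎

## Appendix D: Proof of Lemma 4

(a) In a type 4 slot,

$$
I_i(s)\ge I_{i^*}(s)\ge\mu^*-Z(s)>\mu_i+3\Delta_i/4 .
$$

We also have $\widehat\mu_{i,n}\le\mu_i+\Delta_i/4$, and (2) applies. Hence $\beta(s,n)>\Delta_i/4$, so each entry of the minimum in (1) exceeds $(n\Delta_i^2)^2/256$. This yields

$$
(n\Delta_i^2)^3\le\frac{256\,s\Delta_i^2}{N},\qquad
Q(s)\le\frac{256}{\Delta_i(n\Delta_i^2)^{3/2}},\qquad
\widehat\varepsilon(s)Q(s)\le\frac{256}{(n\Delta_i^2)^2}. \tag{6}
$$

Since $n\Delta_i^2\ge1$, the last two inequalities prove (a).

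(b) For each fixed $p>1$,

$$
\sum_{n\ge\Delta_i^{-2}}(n\Delta_i^2)^{-p}\le\frac{p}{p-1}\Delta_i^{-2}. \tag{7}
$$

The cheap slots of server $i$ therefore cost $\lesssim1/(\Delta_i\delta_i)$. Summing over $i$ gives the first bound. For the second, use this estimate only when $\Delta_i\ge\sqrt{N/T}$. Each remaining cheap slot costs at most $512\sqrt{N/T}/\varepsilon$.

(c) If $t<N$, then $G(t)\le t\le\sqrt{Nt}$. Otherwise, the first $N$ slots and the servers with $\Delta_i\le\sqrt{N/t}$ contribute at most $2\sqrt{Nt}$ to $G(t)$. Type 1 slots contribute at most $4\sum_{1\le s<t}Z(s)$, whose norm is $\lesssim\sqrt{Nt}$.

Now let $\Delta_i>\sqrt{N/t}$. By the definition of $m_i$ and the first inequality in (6), server $i$ has $\lesssim\Delta_i^{-2}(t\Delta_i^2/N)^{1/2}$ slots of types 2 and 4. They contribute $\lesssim\sqrt{t/N}$. Its type 3 slots contribute at most $\Delta_iH_i$, whose norm is $\lesssim1/\Delta_i\le\sqrt{t/N}$. Summing over servers bounds $\|G(t)\|_{12}$.

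The maximal Azuma inequality gives $\|\overline M(t)\|_{12}\lesssim\sqrt t$. Finally, summing (4) from the end of the last empty slot gives

$$
\overline Q(t)\le1+2\overline M(t)+G(t). \tag{8}
$$

This proves (c). ∎

## Appendix E: Proof of Lemma 5

Write $\ell,m,k$ for $\ell_i(t),m_i(t),k_i(t)$. We first set aside three groups of slots.

- Slots with $s<2^{28}\ell^2Nm$. There are $\lesssim N\ell^3/\Delta_i^2$ of them.
- Slots with $Z_i(s)>\Delta_i$. By monotonicity and Lemma 3(a), the last such slot is at least $v$ with probability $\lesssim\rho(v,\Delta_i)^{16}$. Their number has $12$-norm $\lesssim N/\Delta_i^2$.
- Slots with $M(s)<-\Delta_is$. The process $\exp(-\Delta_iM(s)-\Delta_i^2s/2)$ is a supermartingale. The last such slot is therefore at least $v$ with probability at most $e^{-v\Delta_i^2/2}$. Their number has $12$-norm $\lesssim\Delta_i^{-2}$.

Let $s$ be any other slot counted by $L_i(t)$. By (4), $\widehat\varepsilon(s)\le\varepsilon+\Delta_i\le2\delta_i$. Since $Q(s)\le k$, all three entries of the minimum defining $\beta(s,m)$ are at least $2^{28}\ell^2$. Thus $\beta(s,m)\ge8\Delta_i$.

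From (1), $\beta(s,rn)\le r^{-3/8}\beta(s,n)$ for $r\ge1$. Since $T_i(s)\le m$ and $Z_i(s)\le\Delta_i$,

$$
I_i(s)\ge\mu^*-2\Delta_i+\beta(s,m).
$$

If a server $j$ has $T_j(s)>\max\{8m,H_j(\Delta_i)\}$, then (2) gives

$$
I_j(s)\le\mu^*+\Delta_i+\Delta_i/4+\beta(s,m)/2<I_i(s).
$$

Such a server is not scheduled in slot $s$. The number of remaining slots is therefore at most $\sum_j(8m+H_j(\Delta_i))$. By Lemma 3(b), this has $12$-norm $\lesssim N\ell/\Delta_i^2$. ∎

## Appendix F: Proof of Lemma 6

Let $\ell=\ell_i(t)$ and $\kappa=\lfloor k_i(t)\rfloor+1$. Define

$$
\phi(q)=\sum_{r=1}^q\min\{r/\kappa,1\},\qquad w(s)=\min\{Q(s)/\kappa,1\}.
$$

Checking the cases $Q(s)=0$, $0<Q(s)<\kappa$ and $Q(s)\ge\kappa$ gives

$$
\phi(Q(s+1))-\phi(Q(s))\le w(s)(A(s)-D(s))+\kappa^{-1}\mathbf 1\{Q(s)<\kappa\}.
$$

Let $M_w(v)=\sum_{s<v}w(s)\xi(s)$, a martingale with bounded increments. Whenever $\tau\le t$ and $T_i(s)\le m_i(t)$ for all $s<\tau$, summation and (4) give the pathwise inequality

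$$
\phi(Q(\tau))+\varepsilon\sum_{s<\tau}w(s)\le M_w(\tau)+\sum_{s<t}w(s)\Delta_{u(s)}+\frac{L_i(t)}\kappa . \tag{9}
$$

For (b), take expectations in (9). Optional stopping gives $E[M_w(\tau)]=0$. The claim follows from Lemma 5 and the bounds $\phi(q)\ge q-\kappa$, $\ \kappa\le2/\delta_i$ and $1/\kappa\lesssim\ell^2\delta_i$.

For (a), apply (9) with $\tau=t/4$ on the event in question. There $\sum_{s<\tau}w(s)\ge\tau-L_i(t)$, so

$$
\varepsilon t/4\le|M_w(t/4)|+G(t)+(\varepsilon+1/\kappa)L_i(t).
$$

Let $\eta=\min\{\Delta_i,\varepsilon\}$. We may assume $t\eta^2\ge N$, since otherwise the claim is trivial. By Lemmas 4(c) and 5, the $12$-norm of the right side, divided by $\varepsilon t$, is

$$
\lesssim\frac{\sqrt{N/t}}{\varepsilon}+\frac{N\ell^5\delta_i}{\varepsilon t\Delta_i^2}
=\frac{\sqrt{N/t}}{\varepsilon}+\frac{\sqrt{N/t}}{\eta}\cdot\frac{\ell^5}{\sqrt{t\Delta_i^2/N}}
\lesssim\frac{\sqrt{N/t}}{\eta}.
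$$

Markov's inequality for the twelfth moment proves (a). ∎

## Appendix G: Proof of Lemma 7

*Step 1: lost service.* For $0<\eta\le\varepsilon$, let $U(\eta)$ be the sum of $\Delta_{u(s)}$ over slots in $[t/4,t)$ of types 1–3 with $\Delta_{u(s)}\ge\eta$. We claim that

$$
E[U(\eta)]\lesssim\sqrt{Nt}\,\rho(t,\eta)^6. \tag{10}
$$

If $t\eta^2\le N$, this follows from $U(\eta)\le G(t)$. Otherwise, every server involved has $\Delta_i^{-1}\le\Delta_im_i(t)\lesssim\sqrt{t/N}$. The three types contribute at most

$$
4\sum_{t/4\le s<t}Z(s)\mathbf 1\{Z(s)\ge\eta/4\},\qquad
\sum_{i:\Delta_i\ge\eta}\Delta_im_i(t)\mathbf 1\{T_i(t/4)\le m_i(t)\},\qquad
\sum_{i:\Delta_i\ge\eta}\Delta_iH_i\mathbf 1\{H_i>m_i(t/4)\}.
$$

Lemmas 3(a), 6(a) and 3(b), respectively, prove (10).

Put $U=U(\varepsilon/2)$. Since $U\le G(t)$, interpolation gives

$$
\|U\|_2\le\|U\|_1^{1/3}\|U\|_4^{2/3}\lesssim\sqrt{Nt}\,\rho(t,\varepsilon)^2. \tag{11}
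$$

Let $V$ be the sum of $\Delta_{u(s)}^2$ over slots in $[t/4,t)$ of types 1–3 with $\Delta_{u(s)}<\varepsilon/2$. It vanishes unless $\Delta<\varepsilon$. Group these gaps into intervals $[\eta,2\eta)$, where $\eta=2^{-r}\varepsilon>\Delta/2$. By (10),

$$
E[V]\lesssim\sqrt{Nt}\sum_\eta\eta\,\rho(t,\eta)^6\lesssim N\rho(t,\Delta)^4. \tag{12}
$$

*Step 2: an exceptional event.* Let $F=\{G(t)+2\overline M(t)>\varepsilon t/8\}$. Lemma 4(c) gives $P(F)\lesssim\rho(t,\varepsilon)^6$. The expected cost incurred on $F$ is at most

$$
\|\overline Q(t)\|_4\,\|G(t)\|_4\,P(F)^{1/2}\lesssim Nt\,\rho(t,\varepsilon)^3 .
$$

On $F^c$, (4) gives $\widehat\varepsilon(s)\ge\varepsilon/2$ throughout $[t/4,t)$. Every type 4 slot in this interval is then cheap.

*Step 3: the backlog on $F^c$.* Define $Y(0)=0$ and $Y(s+1)=(Y(s)+\xi(s)-\varepsilon/2)^+$. Expanding the cube, we have for absolute constants $C,C'$ that

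$$
E[Y(s+1)^3-Y(s)^3]\le E\big[-\tfrac32\varepsilon Y(s)^2+C(Y(s)+1)\big]\le-\varepsilon E[Y(s)^2]+C'/\varepsilon .
$$

Hence $\sum_{s<t}E[Y(s)^2]\lesssim t/\varepsilon^2$.

Fix $s\in[t/2,t)$ and work on $F^c$. If no slot in $[t/4,s)$ is empty, then (4) and (8) give

$$
Q(s)\le(1+\varepsilon t/8)+\varepsilon t/8-\varepsilon t/4=1 .
$$

So in every case there is a last $s'\in[t/4,s]$ with $Q(s')\le512/\varepsilon$. The slots strictly between $s'$ and $s$ are nonempty. By (3) they are not cheap, so they are not of type 4. Sum (4) over these slots, and use $Y(s)=\max_{v\le s}\sum_{v\le r<s}(\xi(r)-\varepsilon/2)$. This gives

$$
Q(s)\le513/\varepsilon+Y(s)+U .
$$

Together with (11), we obtain

$$
\Big(\sum_{t/2\le s<t}E[Q(s)^2\mathbf 1_{F^c}]\Big)^{1/2}\lesssim\sqrt t\,\Big(\frac1\varepsilon+\sqrt{Nt}\,\rho(t,\varepsilon)^2\Big). \tag{13}
$$

*Step 4: the cost on $F^c$.* Only types 1–3 remain to be counted. Slots with gap at least $\varepsilon/2$ cost at most $\overline Q(t)U$. By (11) and Lemma 4(c), its mean is $\lesssim Nt\,\rho(t,\varepsilon)^2$. By Cauchy–Schwarz, the other slots have expected cost at most $E[V]^{1/2}$ times the left side of (13). Substituting (12) proves the lemma. ∎

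## Appendix H: Proof of Lemma 8

If $\Delta\le\varepsilon$, Lemma 4(c) gives $W(t_0)\le E[\overline Q(t_0)G(t_0)]\lesssim Nt_0\lesssim N^2/\varepsilon^2$.

Now let $\Delta>\varepsilon$. Then $\delta_i=\Delta_i$, and every type 4 slot is cheap. Evaluate $\ell_i,m_i,k_i$ at $t_0$, and put $r_i=\Delta_i/\Delta\ge1$. The choice of $t_0$ gives $\ell_i\lesssim\Lambda+\log r_i$.

The first $N$ slots cost at most $N^2$, and cheap slots cost $\lesssim N/\Delta^2$. Type 1 slots have expected cost at most

$$
4\sum_{s\ge N}\|Q(s)\|_2\,\|Z(s)\mathbf 1\{Z(s)\ge\Delta/4\}\|_2\lesssim\sum_{s\ge1}N\rho(s,\Delta)^7\lesssim\frac{N^2}{\Delta^2}.
$$

The type 3 slots of server $i$ with $n>m_i$ have expected cost at most

$$
\Delta_i\|\overline Q(t_0)\|_2\,\|H_i\mathbf 1\{H_i>m_i\}\|_2\lesssim\frac{\sqrt{Nt_0}}{\Delta_i}\rho(t_0,\Delta_i)^{1/2}\le\frac N{\Delta_i^2}.
$$

It remains to count slots that schedule some $i\ne i^*$ with $1\le n\le m_i$. We apply Lemma 6(b), and first bound the sum that appears there.

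The first $N$ slots and the slots of types 1–3 contribute, in expectation,

$$
\lesssim N+\sum_{s\ge1}\sqrt{N/s}\,\rho(s,\Delta)^7+\sum_{j\ne i^*}\Delta_j(m_j+E[H_j])\lesssim\frac{N\Lambda}{\Delta}.
$$

For cheap slots, use $\min\{1,z\}\le z^{3/4}$, then (3), and then (7) with $p=9/8$. They contribute

$$
\lesssim\sum_{j\ne i^*}\frac1{\Delta_j}(k_i\Delta_j)^{-3/4}\lesssim\frac N\Delta\,\ell_i^{3/2}r_i^{3/4}.
$$

Let $\tau$ be the earlier of $t_0$ and the slot that schedules $i$ with count $n$. This is a stopping time, and Lemma 6(b) gives

$$
E[Q(\tau)]\lesssim\frac N\Delta(\Lambda+\log r_i)^5r_i^{3/4}.
$$

Multiply by $\Delta_i$ and sum over $n\le m_i$. The expected cost for server $i$ is

$$
\lesssim\frac N{\Delta^2}(\Lambda+\log r_i)^6r_i^{-1/4}\lesssim\frac{N\Lambda^6}{\Delta^2}.
$$

Summing over $i$ completes the proof. ∎

## Appendix I: Proof of Lemma 9

Constants here may depend on the problem. Fix a finite $s\le s_n$. Every empty slot before $s$ schedules a server with at most $n$ previous observations. There are therefore at most $N(n+1)$ such slots.

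In a nonempty slot, $\pi_2$ uses the index of $\pi_1$ with $\beta=0$. The comparison in Appendix D shows that type 4 cannot occur in such a slot. The number of nonempty slots before $s$ that use a suboptimal server is thus at most

$$
N+\sigma+\sum_{j\ne i^*}(H_j+m_j(s))\le C'+\Gamma+\varepsilon s/4 .
$$

Server $i^*$ has offered at least $(\mu^*-\varepsilon/4)T_{i^*}(s)-\Gamma$ services, of which at most $N(n+1)$ were unused. For a suitable integer $C$, at least $(\lambda+\varepsilon/2)s-C(n+\Gamma)$ packets have therefore departed. Departures cannot exceed arrivals, so

$$
S(s):=\sum_{r<s}\big(A(r)-\lambda-\varepsilon/2\big)\ge-C(n+\Gamma)\qquad\text{for } s\le s_n .
$$

Let $B_1$ be the first time that $S<-1$. Let $B_2$ be the additional time needed for a further fall of more than $1$, and so on. These variables are i.i.d. and almost surely finite. At $\theta=B_1+\dots+B_{C(n+\Gamma)}$ we have $S(\theta)<-C(n+\Gamma)$. Hence $s_n<\theta$, and

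$$
Q(s_n)\le\sum_{r<\theta}A(r)\le(\lambda+\varepsilon/2)\theta\le\theta .
$$

For the moment bound, let $f(x)=x\log^2x$ and $X=A-\lambda-\varepsilon/4>-1$. For $x\ge4$, convexity gives $f(x+X)-f(x)\le Xf'(x+X)$. The ratio $f'(x+X)/f'(x)$ tends to $1$ as $x\to\infty$ and is at most a constant times $\log^2(2+A)$. By dominated convergence,

$$
E[Xf'(x+X)]/f'(x)\longrightarrow-\varepsilon/4 .
$$

So there is an $x_0\ge4$ such that $E[f(x+X)]\le f(x)$ for all $x\ge x_0$.

The process $x(s)=x_0+1+S(s)+\varepsilon s/4$ has steps distributed as $X$ and is at least $x_0$ before time $B_1$. Thus $f(x(\min\{s,B_1\}))$ is a nonnegative supermartingale. Since $x(B_1)\ge x_0-1+\varepsilon B_1/4$, Fatou's lemma gives

$$
E[f(x_0-1+\varepsilon B_1/4)]\le f(x_0+1)<\infty .
$$

This proves $E[B_1\log^2(1+B_1)]<\infty$. ∎

## References

[1] T. Stahlbuhk, B. Shrader and E. Modiano, "Learning algorithms for minimizing queue length regret," *IEEE Trans. Inf. Theory*, 2021. arXiv:2005.05206.

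[2] J. Lee and C. Kim, "A parameter-free best-of-both-worlds policy for queueing bandits," arXiv:2611.02431, 2026.

[3] S. Krishnasamy, R. Sen, R. Johari and S. Shakkottai, "Learning unknown service rates in queues: A multi-armed bandit approach," *Operations Research*, 2021. arXiv:1604.06377.

[4] D. Freund, T. Lykouris and W. Weng, "The transient cost of learning in queueing systems," arXiv:2308.07817. Preliminary version in *NeurIPS*, 2023.

[5] S. Bae, G. Kang and D. Lee, "Queue length regret bounds for contextual queueing bandits," arXiv:2601.19300, 2026.

[6] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[7] R. Degenne and V. Perchet, "Anytime optimal algorithms in stochastic multi-armed bandits," *ICML*, 2016.

[8] H. Wu, X. Guo and X. Liu, "Adaptive exploration-exploitation tradeoff for opportunistic bandits," *ICML*, 2018. arXiv:1709.04004.

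[9] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[10] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
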